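\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\Kms}{\mathscr K_{\rm ms}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Certified Stabilizers for Stochastic Linear Quadratic Control:
The Minimax Duration of Reset Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration for stochastic linear quadratic control starts from a
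mean-square stabilizing gain. Cao, Wang and Cao certify such a gain from data,
provided that expectations are evaluated exactly, a rank condition holds and
their iteration stops. We give a certificate that needs none of these
provisos, for any finite number $q$ of multiplicative Wiener noises. The learner
observes the state exactly and continuously, chooses resets and inputs
adaptively, and is charged only for the total duration of its experiments. For
every plant, it returns a nonstabilizing gain with probability at most
$\delta$. For every stabilizable plant it stops in finite expected time. If a
lower bound $r$ on a coordinate-free noise margin is known, this time is
$O((p^2+\log(1/\delta))/r^2)$ for $\delta\le1/4$, where $p\le q(q+1)$ counts the
drift directions hidden by the noise. An overestimated margin costs an
additional iterated logarithm. The state dimension, the input dimension and the
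size of the Riccati solution do not otherwise enter. We prove that this order
is optimal in the worst case for every $p\ge1$. For one Wiener process, a
sequential version attains the optimal worst-case leading term
$2\log(1/\delta)/r^2$ as $\delta\to0$. When the indefinite Riccati equation
has a stabilizing solution, a nearly optimal gain can be certified as well.
\end{abstract}

\section{Introduction}

Reinforcement learning methods for stochastic linear quadratic (SLQ) control
are often built on policy iteration (PI), which evaluates a feedback gain and
then improves it \cite{kleinman,li2022}. An evaluation makes sense only when
the gain stabilizes the plant in mean square. For an unknown plant, the first
task is therefore to find such a gain, and to know that one has been found.

Earlier work on this task follows two lines. The first deforms an artificially
stable system into the true one. For deterministic dynamics this is done by
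discounting or homotopy \cite{lamperski,perdomo,chen2022,zhao}. For It\^o
systems with state- and control-dependent noise, Zhang and Jia \cite{zhangjia}
prove that a discount method ends after finitely many steps, and Handwerker et
al.\ \cite{handwerker} do so for a homotopy in differential games. Our starting
point is the two-phase method of Cao, Wang and Cao \cite{cao}. Its Phase~I
translates the spectrum of the stochastic Lyapunov operator until a stabilizer
appears, and its Phase~II solves an SLQ problem with indefinite weights. Their
model-free certificate \cite[Theorem~2]{cao} assumes exact expectations, a rank
condition, and that the stopping test is reached. The data equations of
\cite{zhangjia} also consist of expectations. These theorems thus do not cover
gains computed from a record of finite length.

The second line is statistical. In discrete time, finite-sample guarantees for
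identification and control under multiplicative noise are given in
\cite{xing,coppens1,coppens2}. In continuous time, Liu and Wang \cite{liuwang}
prove consistency and asymptotic normality of a least-squares estimator under
moment and excitation conditions, and \cite{hafshejani} studies identification
for stabilization under additive noise. With additive noise, learning to
stabilize can require a number of samples that is exponential in the dimension
\cite{tsiamis}. We know of no earlier matching upper and lower bounds on the
time needed to certify a mean-square stabilizer of an It\^o system with
multiplicative noise.

This paper provides such bounds. The idea is to measure drift errors in units
of the plant's own noise. Errors of infinite size in these units can be removed
in an arbitrarily short time. Errors of finite size lie in a space whose
dimension $p$ is bounded in terms of the number of noises, and they are absorbed
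by inflating the noise and translating the spectrum. The resulting margin
$\varrho$ is positive exactly when the plant is stabilizable. The contributions
are the following.

1) Theorem~\ref{thm:main} gives a Phase~I certificate that is valid with
probability $1-\delta$ for every plant, and is obtained in finite expected time
for every stabilizable plant. The time is of order
$(p^2+\log(1/\delta))/\varrho^2$, apart from an iterated logarithm, when the
initial guess of the margin is at least $\varrho$. The two terms add, because a
given gain can be tested at a rate that is free of all dimensions.

2) Theorem~\ref{thm:lower} shows that both terms are necessary in the worst
case. For the single Wiener process of \cite{cao}, Theorem~\ref{thm:scalar}
attains the exact worst-case constant as $\delta\to0$.

3) Corollary~\ref{cor:two} certifies a nearly optimal gain for the indefinite
problem, provided that its Riccati equation has a stabilizing solution.

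As in \cite{cao}, the state can be reset and is recorded in continuous time.
Unlike \cite{cao}, we choose the experiments adaptively, and we form an estimate
of the plant. Proposition~\ref{prop:offline} shows that a data set fixed in
advance, of the kind used there, admits no such bound. We do not bound the
number of resets or the amount of computation. For $q\ge2$, the initial
calibration may use countably many resets.

Several tools are borrowed. Trading multiplicative noise and a spectral shift
for robustness goes back to Bernstein \cite{bernstein}; see also
\cite{gravell}. We use the optimal designs of Kiefer and Wolfowitz \cite{kw},
the scheme of searching and then verifying from bandit theory \cite{karnin}, and
the boundary of Robbins and Siegmund \cite{rs}. The lower bound combines
Assouad's hypercube method, familiar from linear bandits \cite{ls}, with a
standard change of measure \cite{kcg}.

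Section~\ref{sec:problem} states the problem. Section~\ref{sec:based} studies
certificates for a known plant, and Section~\ref{sec:free} obtains them from
data. Section~\ref{sec:example} treats an example, and
Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\textbf{Notation.}
The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator
norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm
and inner product. Inequalities between symmetric matrices are in the
semidefinite order. The largest real part of an eigenvalue of a linear operator
$\mathcal T$ is $s(\mathcal T)$. The standard basis vectors are $e_i$, and $\log$
is the natural logarithm.

\section{Problem formulation and preliminaries}\label{sec:problem}

\subsection{Problem formulation}

The plant is
\begin{equation}\label{eq:plant}
\dd x=(Ax+Bu)\dd t+\sum_{j=1}^q(C_jx+D_ju)\dd w_j,
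\end{equation}
with $x\in\R^n$, $u\in\R^m$ and independent standard Wiener processes $w_j$.
The model of \cite{cao} is the case $q=1$. Put $d=n+m$ and
\[
z=\begin{bmatrix}x\\u\end{bmatrix},\quad
\Theta=[A\ \ B],\quad F_j=[C_j\ \ D_j].
\]
The noise covariance at $z$ is
\[
\Sigma(z)=\sum_jF_jzz^\top F_j^\top .
\]
For a gain $K\in\R^{m\times n}$ let $E_K=[I\ \ {-K^\top}]^\top$, and write
$\Delta_K=\Delta E_K$ for $\Delta\in\R^{n\times d}$. Define
\begin{align*}
\Pi_K(Y)&=\sum_jF_jE_KYE_K^\top F_j^\top,\\
\LL_K(Y)&=\Theta_KY+Y\Theta_K^\top+\Pi_K(Y).
\end{align*}
The map $\Pi_K$ is determined by $\Sigma$. Under $u=-Kx$, the operator $\LL_K$
generates the second moment of $x$. The set of mean-square stabilizers is
\[
\Kms=\{K:s(\LL_K)<0\},
\]
and the plant is \emph{stabilizable} if $\Kms\ne\varnothing$.

An \emph{experiment} starts \eqref{eq:plant} from a chosen state, applies a
nonanticipative input, and records the state until a stopping time. We place
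successive experiments on one time axis and let $y$ accumulate the increments of
$x$, omitting the jumps at resets. The learner thus knows $z$ and $y$, where
\begin{equation}\label{eq:record}
\dd y=\Theta z\,\dd t+\sum_jF_jz\,\dd w_j .
\end{equation}

\begin{definition}[Correct procedure]
A procedure chooses experiments from its past records, possibly with
randomization, without knowing the matrices in \eqref{eq:plant}. Countably many
experiments with summable durations are allowed. It may stop, after a total
duration $\tau$, and return a gain $K^\dagger$. It is $\delta$-correct if for
every plant, stabilizable or not,
\[
\PP(\tau<\infty,\ K^\dagger\notin\Kms)\le\delta .
\]
\end{definition}

\begin{problem}\label{prob}
Find a $\delta$-correct procedure that stops on every stabilizable plant, with
$\E\tau$ as small as possible.
\end{problem}

\subsection{Preliminaries}

We use the stochastic Lyapunov criterion \cite{damm}: an operator
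$\mathcal T(Y)=MY+YM^\top+\sum_jN_jYN_j^\top$ has $s(\mathcal T)<0$ if and only
if $\mathcal T(Y)<0$ for some $Y>0$. By shifting $M$, it follows that
$\mathcal T(Y)\le-\gamma Y$ with $Y>0$ implies $s(\mathcal T)\le-\gamma$.

We also use the exponential martingale inequality \cite{ry}. If $N$ is the
terminal value of a continuous local martingale that starts at zero and has
quadratic variation at most a constant $V$, then $\E N^2\le V$ and
\begin{equation}\label{eq:mart}
\PP(N>h)\le e^{-h^2/(2V)},\qquad h>0 .
\end{equation}

\begin{definition}[Hidden space]
For $\Delta\in\R^{n\times d}$ let
\[
\|\Delta\|_\Sigma=\sup\{a^\top\Delta v:\ a^\top\Sigma(v)a\le1\}\in[0,\infty],
\]
where $a\in\R^n$ and $v\in\R^d$. The hidden space and the hidden dimension are
\[
\V=\{\Delta:\|\Delta\|_\Sigma<\infty\},\qquad p=\dim\V .
\]
\end{definition}

Clearly $\|\cdot\|_\Sigma$ is a norm on $\V$. Scaling $a$ shows that
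\begin{equation}\label{eq:pointwise}
(a^\top\Delta v)^2\le\|\Delta\|_\Sigma^2\sum_j(a^\top F_jv)^2
\end{equation}
for all $\Delta\in\V$ and all $a,v$.

\begin{lemma}[Size of the hidden space]\label{lem:dim}
One has $p\le\min\{q(q+1),nd\}$. If $q=1$, then $\V=\spn\{F_1\}$, and
$\|F_1\|_\Sigma=1$ unless $F_1=0$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Model-based certificates via spectral criteria}\label{sec:based}

In this section $\Sigma$ is fixed and the drift $\Theta$ varies.

\begin{definition}[Certificate and noise margin]
A certificate for $\Theta$ is a quadruple $(K,Y,\theta,\gamma)$ with $Y>0$ and
$\theta,\gamma>0$ such that
\begin{equation}\label{eq:cert}
\LL_K(Y)+\theta\,\Pi_K(Y)+\gamma Y\le0 .
\end{equation}
Its level is $\sqrt{\theta\gamma}$. The noise margin
$\varrho=\varrho(\Theta)\in[0,\infty]$ is the supremum of the levels of all
certificates, or $0$ if there is none.
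\end{definition}

Thus $K$ keeps the decay rate $\gamma$ when the noise variance is multiplied by
$1+\theta$. By the Lyapunov criterion, $\varrho>0$ if and only if the plant is
stabilizable. Invertible changes of state and input coordinates, and preliminary
state feedback, map certificates to certificates with the same $\theta$ and
$\gamma$. They therefore leave $\varrho$ unchanged.

To check one certificate, we need to know the drift only in the seminorm
\begin{multline}\label{eq:semi}
\|\Delta\|_{K,Y}=\sup\{a^\top\Delta_KY^{1/2}b:\\
a^\top\Pi_K(Y)a\le1,\ |b|\le1\}.
\end{multline}

\begin{lemma}[Transfer of a certificate]\label{lem:transfer}
Let $\Delta\in\V$.
\begin{enumerate}
\item For all $K$ and $Y>0$, $\|\Delta\|_{K,Y}\le\|\Delta\|_\Sigma$.
\item Let $(K,Y,\theta,\gamma)$ be a certificate for $\Theta$, and suppose that
$\|\Delta\|_{K,Y}\le\kappa\sqrt{\theta\gamma}$ with $0<\kappa<1$. Then
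$(K,Y,(1-\kappa)\theta,(1-\kappa)\gamma)$ is a certificate for $\Theta+\Delta$.
\item $\varrho(\Theta+\Delta)\ge\varrho(\Theta)-\|\Delta\|_\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing \eqref{eq:pointwise} over $v=E_KY^{1/2}e_i$, $i\le n$, gives
$|Y^{1/2}\Delta_K^\top a|^2\le\|\Delta\|_\Sigma^2\,a^\top\Pi_K(Y)a$. This proves
1). The hypothesis of 2) means that
$\Delta_KY\Delta_K^\top\le\kappa^2\theta\gamma\,\Pi_K(Y)$. Expanding
$(\Delta_K-\kappa\gamma I)Y(\Delta_K-\kappa\gamma I)^\top\ge0$ yields
\begin{align*}
\Delta_KY+Y\Delta_K^\top
&\le(\kappa\gamma)^{-1}\Delta_KY\Delta_K^\top+\kappa\gamma Y\\
&\le\kappa\theta\,\Pi_K(Y)+\kappa\gamma Y .
\end{align*}
Adding \eqref{eq:cert} proves 2). For 3), apply 1) and 2) to each certificate
whose level exceeds $\|\Delta\|_\Sigma$.
\end{proof}

\begin{remark}
For fixed $\theta$, finding a certificate of level $r$ is the spectrum-assignment
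task of \cite{cao}, with the noise variance multiplied by $1+\theta$ and the
translation continued past $-r^2/\theta$. The matrix $Y$ then comes from a
Lyapunov equation. Whether $\varrho(\Theta)>r$ is a semialgebraic condition, so
it can be decided by finitely many arithmetic operations and comparisons. If it
holds, some certificate of level greater than $r$ has rational entries: lower
$\gamma$ slightly to make \eqref{eq:cert} strict, and perturb. We always select
the first such certificate in a fixed enumeration, which makes the selection
measurable.
\end{remark}

\section{Model-free design via spectral criteria}\label{sec:free}

The design has three components: a calibration, a search and a test. To
\emph{hold} the plant at $v=(v_x,v_u)$ with tolerance $\eta>0$ means to apply
$u=v_u$, start at $x=v_x$, and reset to $v_x$ whenever $|x-v_x|=\eta$. The times
between resets are positive, independent and identically distributed. A hold of
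finite duration therefore uses finitely many resets almost surely.

\subsection{Calibration}

Let $\Theta^\perp$ be the orthogonal projection of $\Theta$ onto $\V^\perp$.

\begin{lemma}[Calibration]\label{lem:cal}
For every $t_0>0$, experiments of total duration at most $t_0$ determine
$\Sigma$, $\V$ and $\Theta^\perp$ with probability one. Finitely many experiments
suffice if $q=1$, or if $\Sigma(v)>0$ for all $v\ne0$.
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

From now on these three objects are regarded as known.

\subsection{Data-driven search for a candidate}

\begin{lemma}[Search]\label{lem:search}
For every $T>0$, finitely many holds of total duration $T$ yield an estimate
$\widehat\Theta\in\Theta+\V$ such that
\begin{equation}\label{eq:mse}
\E\|\widehat\Theta-\Theta\|_\Sigma^2\le16p^2/T
\end{equation}
and, for all $h>0$,
\begin{equation}\label{eq:tail}
\PP\Bigl(\|\widehat\Theta-\Theta\|_\Sigma^2>\frac{128p(2p+h)}{T}\Bigr)\le e^{-h}.
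\end{equation}
If $p=0$, then $\widehat\Theta=\Theta^\perp=\Theta$ and no experiment is needed.
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

Lemma~\ref{lem:transfer} and \eqref{eq:tail} already allow a certificate, at a
cost proportional to $p^2+p\log(1/\delta)$. The next step removes the factor $p$
from the second term.

\subsection{Data-driven test of a candidate}

The test runs the candidate gain from the initial states $Y^{1/2}\xi$, where
$\xi\in\{\pm1\}^n$. The Lyapunov matrix of the certificate thus also serves as
the covariance of the experimental design.

\begin{lemma}[Test]\label{lem:test}
Fix $K$, $Y>0$, $\widehat\Theta\in\Theta+\V$, $r>0$ and $\delta'\in(0,1)$. There
is a test of duration
\begin{equation}\label{eq:testtime}
T=2^{11}r^{-2}\log(2\cdot9^p/\delta'),
\end{equation}
with almost surely finitely many resets, for which both statements below hold
with probability at least $1-\delta'$.
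\begin{enumerate}
\item If it accepts, then $\|\Theta-\widehat\Theta\|_{K,Y}\le3r/4$.
\item If $\|\Theta-\widehat\Theta\|_{K,Y}\le r/20$, then it accepts.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~D.
\end{proof}

\subsection{Main results and algorithm}

Algorithm~\ref{alg} alternates search and test while halving a trial level. Its
input $r_0$ is an arbitrary guess of the margin.

\begin{algorithm}[t]
\caption{Certified Phase~I}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\in(0,1)$ and $r_0>0$.
\State Calibrate by Lemma~\ref{lem:cal} with $t_0=r_0^{-2}$.
\For{$k=1,2,\dots$}
\State Set $r_k=2^{-k}r_0$ and $\delta_k=\delta/(16k^2)$.
\State Get $\widehat\Theta_k$ from Lemma~\ref{lem:search} with
$T=2^{17}p^2/r_k^2$.
\If{$\varrho(\widehat\Theta_k)>r_k$}
\State Select a certificate $(K,Y,\theta,\gamma)$ for $\widehat\Theta_k$ of
level greater than $r_k$.
\State Run the test of Lemma~\ref{lem:test} with
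$(K,Y,\widehat\Theta_k,r_k,\delta_k)$.
\State If it accepts, \textbf{return} $K^\dagger=K$ and $\gamma^\dagger=\gamma$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If no gain is ever returned, we set $\tau=\infty$.

\begin{thm}[Phase~I certificate in finite time]\label{thm:main}
For every plant \eqref{eq:plant}, Algorithm~\ref{alg} satisfies
\[
\PP\bigl(\tau<\infty,\ s(\LL_{K^\dagger})>-\gamma^\dagger/4\bigr)\le\delta .
\]
In particular, it is $\delta$-correct. If the plant is stabilizable, then with
$\varrho_0=\min\{\varrho,r_0\}>0$,
\begin{equation}\label{eq:main}
\E\tau\le\frac{c_0}{\varrho_0^2}
\Bigl[p^2+\log\frac1\delta+\log\Bigl(3+\log_2\frac{r_0}{\varrho_0}\Bigr)\Bigr],
\end{equation}
where $c_0$ is an absolute constant.
\end{thm}
\begin{proof}
Each test uses fresh noise, so Lemma~\ref{lem:test} applies conditionally on the
earlier records. Since $\sum_k\delta_k<\delta$, its conclusions hold for all tests
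that are run, with probability at least $1-\delta$. On this event, acceptance in
round $k$ gives
$\|\Theta-\widehat\Theta_k\|_{K,Y}\le\frac34\sqrt{\theta\gamma}$. By
Lemma~\ref{lem:transfer}, $(K,Y,\theta/4,\gamma/4)$ is then a certificate for the
true drift. Hence $s(\LL_K)\le-\gamma/4$.

Let the plant be stabilizable, and let $k_*$ be the first index with
$r_k\le\varrho_0/2$. Then
\[
r_{k_*}>\varrho_0/4,\qquad k_*\le2+\log_2(r_0/\varrho_0).
\]
Suppose that round $k\ge k_*$ is reached. By \eqref{eq:mse} and Markov's
inequality, $\|\widehat\Theta_k-\Theta\|_\Sigma\le r_k/20$ except with conditional
probability $6400/2^{17}<1/16$. In that case Lemma~\ref{lem:transfer} gives
$\varrho(\widehat\Theta_k)\ge2r_k-r_k/20>r_k$, so a test is run. The same lemma
gives $\|\Theta-\widehat\Theta_k\|_{K,Y}\le r_k/20$, so the test accepts except
with conditional probability $\delta_k\le1/16$. Round $k_*+j$ is therefore
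reached with probability at most $8^{-j}$.

Round $k$ lasts at most
\[
\ell_k=c_1r_k^{-2}\bigl[p^2+\log(1/\delta)+\log(k+1)\bigr],
\]
where $c_1$ is absolute. Consequently,
\[
\E\tau\le r_0^{-2}+\sum_{k\le k_*}\ell_k+\sum_{j\ge1}8^{-j}\ell_{k_*+j}.
\]
For $k\le k_*$ we have $\ell_k\le4^{k-k_*}\ell_{k_*}$, and for $j\ge1$ we have
$\ell_{k_*+j}\le4^j(1+j)\ell_{k_*}$. Both sums are thus bounded by absolute
multiples of $\ell_{k_*}$. This proves \eqref{eq:main}.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Let $p\ge1$, $r>0$ and $0<\delta\le1/4$. For every $\delta$-correct procedure,
there is a plant with $n=1$, $m=q=p$, hidden dimension $p$ and margin $\varrho=r$
on which
\begin{equation}\label{eq:lower}
\E\tau\ge\frac1{r^2}\max\Bigl\{\frac{p^2}{512},\ 2\log\frac1\delta\Bigr\}.
\end{equation}
This holds even if the procedure is given $r$, $A$ and all $F_j$, and has to be
correct only as $B$ varies.
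\end{thm}
\begin{proof}
See Appendix~E.
\end{proof}

Take $r_0=r$ in Theorem~\ref{thm:main}. For $p\ge1$ and $\delta\le1/4$, the two
theorems then solve Problem~\ref{prob} in the minimax sense:
\begin{equation}\label{eq:minimax}
\inf\,\sup\ \E\tau\ \asymp\ \frac{p^2+\log(1/\delta)}{r^2}.
\end{equation}
Here the infimum is over $\delta$-correct procedures. The supremum is over plants
of all sizes with hidden dimension at most $p$ and margin at least $r$. The
implied constants are absolute. For the model of \cite{cao}, the constant $2$ in
\eqref{eq:lower} is exact.

\begin{thm}[One Wiener process]\label{thm:scalar}
For plants with $q=1$ there is a $\delta$-correct procedure that needs no bound
on $\varrho$ and satisfies, on every stabilizable plant,
\[
\limsup_{\delta\to0}\frac{\E\tau}{\log(1/\delta)}\le\frac2{\varrho^2}.
\]
On such a plant it stops after finitely many resets almost surely.
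\end{thm}
\begin{proof}
See Appendix~F.
\end{proof}

The experiments in these results depend on earlier observations. The next
statement shows that this matters already for $q=1$.

\begin{proposition}[Fixed data sets]\label{prop:offline}
Let $n=q=1$ and $m=2$. Fix a finite list of experiments whose initial states,
constant inputs and finite durations are chosen in advance, possibly at random.
For every $\eta>0$, there are two plants with $\varrho=\infty$ such that any rule
based on these data returns a stabilizer with probability at most $1/2+\eta$ on
one of them.
\end{proposition}
\begin{proof}
Consider $\dd x=(x\pm u_1)\dd t+L(u_2-cu_1)\dd w$. The gain $K=\pm[2\ \ 2c]$
gives $\dd x=-x\,\dd t$, so $\theta$ is arbitrary and $\varrho=\infty$. A
stabilizer must have $\pm K_1>1$, so the two plants share none.

Let $u^i$ and $h_i$ be the inputs and durations. Choose $c$ such that, almost
surely, $u_2^i\ne cu_1^i$ whenever $u_1^i\ne0$; this excludes only countably many
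values. Given the list, Girsanov's theorem shows that the Kullback--Leibler
divergence between the two laws of the data is
\[
\frac2{L^2}\sum_{i:\,u_1^i\ne0}\frac{h_i(u_1^i)^2}{(u_2^i-cu_1^i)^2}.
\]
By Pinsker's inequality and bounded convergence, their total variation distance
tends to zero as $L\to\infty$. The two success probabilities sum to at most one
plus this distance.
\end{proof}

\begin{remark}[Comparison with \cite{cao}]
Theorem~2 of \cite{cao} concludes that $s(\LL_{K^\dagger})\le-\varepsilon$ for a
prescribed $\varepsilon\ge0$. To obtain this here, add $\varepsilon Y$ to the left
side of \eqref{eq:cert}. The proofs of Theorems~\ref{thm:main} and
\ref{thm:scalar} are unchanged, with $\varrho$ the margin of the plant in which
$A+\varepsilon I/2$ replaces $A$.

We also note that the rank condition \cite[Assumption~4]{cao} cannot hold as
written when expectations are exact. By It\^o's formula, the increment of
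$\E xx^\top$ over a window is a fixed linear function of $\E\int zz^\top\dd t$.
The first block of columns of the data matrix there is thus in the span of the
others. The proof in \cite{cao} needs only that its regression matrix has full
column rank. Theorem~\ref{thm:main} needs neither condition.
\end{remark}

\subsection{Data-driven indefinite control in Phase~II}

Let $Q$ and $R$ be symmetric, possibly indefinite, and let
\[
J(x_0,u)=\E\int_0^\infty(x^\top Qx+u^\top Ru)\dd t .
\]
A control is admissible if $\E\int_0^\infty|z|^2\dd t<\infty$ and
$\E|x(t)|^2\to0$. Put $G(P)=R+\sum_jD_j^\top PD_j$ and
$L(P)=B^\top P+\sum_jD_j^\top PC_j$. A symmetric solution $P^*$ of
\begin{multline}\label{eq:sare}
A^\top P+PA+\sum_jC_j^\top PC_j+Q\\=L(P)^\top G(P)^{-1}L(P)
\end{multline}
is \emph{stabilizing} if $G(P^*)>0$ and $K^*=G(P^*)^{-1}L(P^*)\in\Kms$.
Completion of squares shows that $x_0^\top P^*x_0$ is then the least admissible
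cost, so $P^*$ is unique. For $q=1$, Assumptions~1 and~2 of \cite{cao} ensure that
it exists \cite{rami}, and that PI converges to it from any stabilizer
\cite[Theorem~1]{cao}.

The following result is a counterpart of \cite[Corollary~1]{cao} for records of
finite duration. Its rate in $\epsilon$ is the usual one for certainty
equivalence \cite{mania,coppens2}.

\begin{cor}\label{cor:two}
Let $\epsilon,\delta\in(0,1/2]$. There is a $\delta$-correct procedure with the
following property. If \eqref{eq:sare} has a stabilizing solution, then with
probability at least $1-\delta$ it returns $K\in\Kms$ such that
\[
J(x_0,-Kx)\le x_0^\top P^*x_0+\epsilon|x_0|^2\quad\text{for all }x_0,
\]
within time $c\,\epsilon^{-1}[\log(1/\delta)+\log\log(4/\epsilon)]$. The constant
$c$ depends on the plant and the weights, and the procedure does not need to know
it.
\end{cor}
\begin{proof}
See Appendix~G.
\end{proof}

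\section{Example}\label{sec:example}

We evaluate the guarantee by hand for the load-frequency model of \cite{cao}; no
simulation is involved. Here $q=1$,
\[
A=\begin{bmatrix}-12.5&0&5\\10&-10&0\\0&6&-0.05\end{bmatrix},\quad
B=\begin{bmatrix}12.5\\0\\0\end{bmatrix},
\]
$C=\operatorname{diag}(0.1,0.06,0.02)$ and $D=[0\ \ 0\ \ 0.2]^\top$.

For $K=[0\ \ 0\ \ 0.4]$, the matrix $A-BK$ is lower triangular with diagonal
$(a_i)=(-12.5,-10,-0.05)$. The matrix $C-DK$ is diagonal with entries
$(c_i)=(0.1,0.06,-0.06)$. The eigenvalues of $\LL_K+13\Pi_K$ are therefore
$a_i+a_j+14c_ic_j$, and the largest is $-0.0496$. Hence
$\varrho^2\ge13\cdot0.0496>0.64$.

Run the procedure of Theorem~\ref{thm:scalar} with $t_0=1$\,s and
$\delta=10^{-3}$. Its boundary \eqref{eq:boundary} satisfies $g(120)/120<0.4$. On
the event that $|w(t)|<g(t)$ for all $t$, Lemma~\ref{lem:transfer} gives
$\varrho(\widehat\Theta_{120})>0.4$, so the stopping rule is met by then. With
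probability at least $0.999$, a stabilizer is thus certified within $121$\,s of
experiments. The Monte Carlo data in \cite{cao}, which also serve Phase~II there,
represent $800\cdot10^4\cdot0.04=3.2\cdot10^5$\,s.

\section{Conclusion}\label{sec:conclusion}

With adaptive resets and exact continuous observation, a mean-square stabilizer
of any stabilizable plant \eqref{eq:plant} can be certified at any confidence
level below one in finite expected time. The worst-case duration is given by
\eqref{eq:minimax}, with an exact leading constant for one Wiener process. The
optimality is in terms of $(p,r,\delta)$, and is not claimed for each plant or for
each pair $(n,m)$. In terms of $q$ alone, the search term lies between orders
$q^2$ and $q^4$. Closing this gap, and charging for resets or for a finite
sampling rate, remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem:dim}}

By \eqref{eq:pointwise}, every $\Delta\in\V$ satisfies
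\begin{equation}\label{eq:local}
\Delta v\in\spn_j\{F_jv\},\qquad\Delta^\top a\in\spn_j\{F_j^\top a\}
\end{equation}
for all $v$ and $a$. We use a perturbation argument from the theory of locally
linearly dependent operators \cite{bresar}.

Choose $v$ for which $U=\{\Delta v:\Delta\in\V\}$ has the largest dimension
$\nu$. By \eqref{eq:local}, $\nu\le q$. Choose $\Delta_1,\dots,\Delta_\nu\in\V$
such that the vectors $\Delta_iv$ form a basis of $U$. The space
$\V_0=\{\Delta\in\V:\Delta v=0\}$ has dimension $p-\nu$.

Every $\Delta\in\V_0$ has its range in $U$. Otherwise $\Delta v'\notin U$ for some
$v'$. For small $t\ne0$, the vectors $\Delta_i(v+tv')$ and
$t^{-1}\Delta(v+tv')=\Delta v'$ would then be independent, contradicting the
choice of $v$.

Hence $\Delta\in\V_0$ is determined by the vectors $\Delta^\top a$, with $a$ in a
basis of $U$. By \eqref{eq:local}, each of them lies in a fixed space of dimension
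at most $q$. Thus $p-\nu\le\nu q$, and $p\le q(q+1)$. The bound $p\le nd$ is
trivial.

Now let $q=1$ and $F=F_1$. If $F=0$, then $\V=\{0\}$. Otherwise let
$\nu=\operatorname{rank}F$, and take a basis $v_1,\dots,v_d$ whose last $d-\nu$
vectors span $\ker F$. Put
\begin{equation}\label{eq:frame}
\mathcal B=\{v_i:i\le d\}\cup\{v_1+v_i:2\le i\le\nu\}.
\end{equation}
Suppose that $\Delta v\in\spn\{Fv\}$ for all $v\in\mathcal B$. Then $\Delta$
vanishes on $\ker F$, and $\Delta v_i=\lambda_iFv_i$ for $i\le\nu$. For
$2\le i\le\nu$ the vectors $Fv_1$ and $Fv_i$ are independent, so the condition at
$v_1+v_i$ forces $\lambda_i=\lambda_1$. Thus $\Delta=\lambda_1F$. By
\eqref{eq:local}, $\V\subset\spn\{F\}$. Finally, $\|F\|_\Sigma=1$ by definition.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cal}}

Quadratic variations, and It\^o integrals of known smooth functions of the
recorded path, are almost sure limits of dyadic Riemann sums. They are therefore
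available to the learner. We divide $t_0$ among the tasks below.

\emph{Step 1: the noise.}
Start an experiment at $z=v$ with constant input. The quadratic variation of the
state is $\int\Sigma(z)\dd t$, and its right derivative at the start is
$\Sigma(v)$. Since $\Sigma$ is quadratic, the choices $v=e_i$ and $v=e_i+e_j$
determine it, and hence $\V$. If $\Sigma(v)>0$ for all $v\ne0$, compactness gives
$\V=\R^{n\times d}$, and we are done.

\emph{Step 2: the drift for general $q$.}
Let
\begin{equation}\label{eq:atoms}
\mathcal A=\{av^\top:\ |v|=1,\ a^\top\Sigma(v)a\le1\}.
\end{equation}
This set contains $0$, and its polar is the unit ball of $\V$. By the bipolar
theorem, its closed convex hull contains $\V^\perp$.

Fix $M\in\V^\perp$ and a time budget $h>0$. For each $k\ge1$, choose a finite
convex combination $\sum_i\pi_ia_iv_i^\top$ of elements of $\mathcal A$ within
Frobenius distance $1$ of $2^kM$. Hold the plant at $v_i$ on an interval $I_i$ of
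length $\pi_ih2^{-k}$. Take the tolerance $\eta$ so small that $|a_i|\eta\le1$ and
$a_i^\top\Sigma(z)a_i\le2$ on $I_i$. By \eqref{eq:record},
\[
U_k:=\frac{2^k}{h}\sum_i\int_{I_i}a_i^\top\dd y
=2^k\langle M,\Theta\rangle+b_k+N_k,
\]
where $|b_k|\le2\|\Theta\|_F$ and $\E N_k^2\le2^{k+1}/h$. Since
$\sum_k4^{-k}\E N_k^2<\infty$, we have $2^{-k}U_k\to\langle M,\Theta\rangle$ almost
surely. Doing this for a basis of $\V^\perp$ determines $\Theta^\perp$.

\emph{Step 3: finitely many experiments for $q=1$.}
By Lemma~\ref{lem:dim}, Step~1 determines $F=F_1$ up to a sign, which can be
absorbed in $w$. Run one experiment with constant input from each $v$ in
\eqref{eq:frame}. If $F=0$, use any basis.

If $Fv=0$, then $\chi=x-x(0)$ solves
$\dd\chi=(\Theta v+A\chi)\dd t+C_1\chi\,\dd w$. Thus
$\chi(t)=\Phi(t)\int_0^t\Phi(t')^{-1}\Theta v\,\dd t'$, where $\Phi$ is the
fundamental matrix of the homogeneous equation. Hence $\chi(t)/t\to\Theta v$ as
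$t\downarrow0$.

If $Fv\ne0$, the martingale terms cancel in
$\int[Fz\,\dd y^\top-\dd y\,(Fz)^\top]$. The right derivative of this process at
the start is $Fv(\Theta v)^\top-\Theta v(Fv)^\top$, which determines $\Theta v$
modulo $Fv$.

Two drifts that agree with these observations differ by a matrix $\Delta$ with
$\Delta v\in\spn\{Fv\}$ for every $v$ used. By Appendix~A, $\Delta\in\V$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:search}}

Let $p\ge1$, and identify $\V$ with $\R^p$. Each pair $(a,v)$ defines a vector
$\phi(a,v)\in\R^p$ by $\phi(a,v)^\top\Delta=a^\top\Delta v$. Let $\mathcal S$ be
the set of vectors obtained from the pairs in \eqref{eq:atoms}. Then
$\|\Delta\|_\Sigma=\sup_{\phi\in\mathcal S}\phi^\top\Delta$. Since this is a norm,
$\mathcal S$ is bounded and spans $\R^p$.

The Kiefer--Wolfowitz theorem \cite{kw} states that a compact spanning subset of
$\R^p$ carries a finitely supported probability $\pi$ such that
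$M=\sum_i\pi_i\phi_i\phi_i^\top$ is invertible and $\phi^\top M^{-1}\phi\le p$ on
the whole set. Apply it to the closure of $\mathcal S$. Moving the support points
slightly, we may assume that $\phi_i=\phi(a_i,v_i)\in\mathcal S$, with $2p$ in
place of $p$. Change coordinates in $\V$ so that $M=I$. Then
\begin{equation}\label{eq:design}
\sum_i\pi_i\phi_i\phi_i^\top=I,\qquad\|\Delta\|_\Sigma^2\le2p|\Delta|^2 .
\end{equation}

Hold the plant at $v_i$ on an interval $I_i$ of length $\pi_iT$. Choose the
tolerance so that $a_i^\top\Sigma(z)a_i\le2$ and $|\phi(a_i,z)-\phi_i|\le1/2$ on
$I_i$. Form
\begin{align*}
U&=\frac1T\sum_i\phi_i\int_{I_i}a_i^\top(\dd y-\Theta^\perp z\,\dd t),\\
W&=\frac1T\sum_i\phi_i\int_{I_i}\phi(a_i,z)^\top\dd t .
\end{align*}
For a unit vector $b$, \eqref{eq:design} gives
$\sum_i\pi_i|b^\top\phi_i|\le1$. Hence $\|W-I\|\le1/2$ on every path. By
\eqref{eq:record}, $U=W(\Theta-\Theta^\perp)+N$, where $b^\top N$ is the terminal
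value of a martingale with quadratic variation at most $2/T$. Put
$\widehat\Theta=\Theta^\perp+W^{-1}U$. Then $\widehat\Theta-\Theta=W^{-1}N$, and
\[
\|\widehat\Theta-\Theta\|_\Sigma^2\le8p|N|^2 .
\]
Since $\E|N|^2\le2p/T$, this proves \eqref{eq:mse}.

The unit sphere of $\R^p$ has a $1/2$-net of at most $5^p$ points, and $|N|$ is at
most twice the maximum of $b^\top N$ over the net. By \eqref{eq:mart} and a union
bound, $|N|^2\le16(p\log5+h)/T$ with probability at least $1-e^{-h}$. Since
$\log5<2$, this proves \eqref{eq:tail}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:test}}

\emph{Step 1: a finite set of directions.}
There is a set $\mathcal N$ of at most $9^p$ pairs $(a,b)$, feasible in
\eqref{eq:semi}, such that
\begin{equation}\label{eq:norming}
\max_{(a,b)\in\mathcal N}a^\top\Delta_KY^{1/2}b\ge\tfrac12\|\Delta\|_{K,Y},
\qquad\Delta\in\V .
\end{equation}
If the seminorm vanishes on $\V$, take the pair $(0,0)$. Otherwise, the quotient
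of $\V$ by its kernel is a normed space of dimension at most $p$. By comparison of
volumes, its unit sphere has a $1/4$-net of at most $9^p$ points. For each of them,
choose a feasible pair that gives a value of at least $3/4$. Every feasible pair
defines a functional of norm at most one, so \eqref{eq:norming} follows. The
learner can construct $\mathcal N$ from $\Sigma$, $K$ and $Y$.

\emph{Step 2: the experiment.}
Apply $u=-Kx$. For each $\xi\in\{\pm1\}^n$, spend time $2^{-n}T$ as follows: start
at $x=Y^{1/2}\xi$, and reset to this state whenever $|Y^{-1/2}x-\xi|=1/4$. Thus
$x=Y^{1/2}(\xi+e)$ with $|e|\le1/4$, where $\xi=\xi(t)$ is deterministic. Form
\[
U(a,b)=\frac1T\int_0^T(b^\top\xi)\,a^\top(\dd y-\widehat\Theta z\,\dd t).
\]
Accept if $\max_{\mathcal N}U\le r/8$.

\emph{Step 3: the drift term.}
Let $\Delta=\Theta-\widehat\Theta$, and let an overline denote the time average on
$[0,T]$. Since $\overline{\xi\xi^\top}=I$,
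\begin{multline}\label{eq:U}
U(a,b)=a^\top\Delta_KY^{1/2}b\\
+\overline{(b^\top\xi)\,a^\top\Delta_KY^{1/2}e}+N(a,b),
\end{multline}
where $N(a,b)$ is the martingale term. As $\overline{|b^\top\xi|}\le1$, the middle
term is at most $\|\Delta\|_{K,Y}/4$ in absolute value.

\emph{Step 4: the noise term.}
Let $H$ be the matrix with rows $h_j^\top=a^\top F_jE_KY^{1/2}$. Then
$\|H\|_F^2=a^\top\Pi_K(Y)a\le1$, and $N(a,b)$ has quadratic variation
\[
T^{-1}\,\overline{(b^\top\xi)^2|H(\xi+e)|^2}.
\]
For uniform signs, $\overline{(h^\top\xi)^4}\le3|h|^4$ for every $h$. The
Cauchy--Schwarz inequality gives
\[
\overline{(b^\top\xi)^2|H\xi|^2}\le3|b|^2\sum_j|h_j|^2\le3 .
\]
Also $\overline{(b^\top\xi)^2|He|^2}\le1/16$. By Minkowski's inequality, the
quadratic variation is at most $(\sqrt3+1/4)^2/T\le4/T$ on every path. From
\eqref{eq:mart} and \eqref{eq:testtime},
\[
\PP\Bigl(\max_{\mathcal N}|N|>\frac r{16}\Bigr)
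\le2\cdot9^pe^{-Tr^2/2048}=\delta' .
\]

\emph{Step 5: the two conclusions.}
Outside this event, \eqref{eq:norming} and \eqref{eq:U} give
\[
\tfrac14\|\Delta\|_{K,Y}-\tfrac r{16}\le\max_{\mathcal N}U
\le\tfrac54\|\Delta\|_{K,Y}+\tfrac r{16}.
\]
The left inequality proves 1), and the right one proves 2). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the plants.}
For $b\in\R^p$, consider
\[
\dd x=\bigl(\tfrac12r^2x+b^\top u\bigr)\dd t+\sum_{j=1}^pu_j\,\dd w_j .
\]
Here $\Sigma(z)=|u|^2$, so $\V$ consists of the rows $[0\ \ v^\top]$ and has
dimension $p$. The feedback $u=-kx$, $k\in\R^p$, is stabilizing exactly when
$r^2-2b^\top k+|k|^2<0$. Since $r^2+|k|^2\ge2r|k|$, this requires
\begin{equation}\label{eq:corr}
b^\top k>r|k| .
\end{equation}
In particular, the plant is not stabilizable if $|b|=r$. Minimizing over $k$ shows
that a certificate with parameters $\theta,\gamma$ exists exactly when
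$\gamma\le|b|^2/(1+\theta)-r^2$. For $|b|=2r$, the largest value of $\theta\gamma$
is $r^2$, attained at $\theta=1$. Thus $\varrho=r$.

Let $\PP_b$ be the law of the data up to time $\tau$, including the procedure's
randomization. Put $\hat u=u/|u|$, with $\hat u=0$ when $u=0$. The drifts for $b$
and $b'$ differ by the bounded multiple $(b-b')^\top\hat u$ of the noise amplitude
$|u|$. When $\E_b\tau<\infty$, Girsanov's theorem therefore gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_b\|\PP_{b'})
=\frac12\E_b\int_0^\tau\bigl((b-b')^\top\hat u\bigr)^2\dd t .
\end{equation}

\emph{Step 2: the confidence term.}
Let $|b|=2r$ and $b'=b/2$, and suppose that $\E_b\tau<\infty$. Every returned gain
is wrong for $b'$, so $\PP_{b'}(\tau<\infty)\le\delta$. Apply the data-processing
inequality to the event $\{\tau<\infty\}$. With \eqref{eq:kl}, this gives
\[
\log(1/\delta)\le\mathrm{KL}(\PP_b\|\PP_{b'})\le\tfrac12r^2\,\E_b\tau .
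\]
Hence the second bound in \eqref{eq:lower} holds for every $b$ of norm $2r$.

\emph{Step 3: the search term.}
For $\sigma\in\{\pm1\}^p$, take $b=2r\sigma/\sqrt p$, and index laws by $\sigma$.
Let $\bar T=\max_\sigma\E_\sigma\tau$, which we may assume finite. Let $\sigma^i$
be $\sigma$ with its $i$th sign reversed. By \eqref{eq:kl},
\begin{equation}\label{eq:klsum}
\sum_i\mathrm{KL}(\PP_\sigma\|\PP_{\sigma^i})
=\frac{8r^2}p\E_\sigma\int_0^\tau|\hat u|^2\dd t\le\frac{8r^2\bar T}p .
\end{equation}

Let $g=k/|k|$ for the returned gain $k$, with $g=0$ if $k=0$. By \eqref{eq:corr},
a correct answer has $\sigma^\top g>\sqrt p/2$. Every answer has
$\sigma^\top g\ge-\sqrt p$. Thus
\begin{equation}\label{eq:corrlow}
\E_\sigma[\sigma^\top g]\ge\tfrac12(1-3\delta)\sqrt p\ge\sqrt p/8 .
\end{equation}

For probability laws $\PP$ and $\PP'$, one has
$\int(\sqrt{\dd\PP}-\sqrt{\dd\PP'})^2\le\mathrm{KL}(\PP\|\PP')$. The
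Cauchy--Schwarz inequality then gives
\[
|\E g_i-\E'g_i|^2\le2(\E g_i^2+\E'g_i^2)\,\mathrm{KL}(\PP\|\PP').
\]
Write $\operatorname{av}$ for the average over $\sigma$. Pair $\sigma$ with
$\sigma^i$, apply the Cauchy--Schwarz inequality over $(\sigma,i)$, and use
$|g|\le1$ and \eqref{eq:klsum}. This yields
\begin{align*}
\operatorname{av}\E_\sigma[\sigma^\top g]
&=\frac12\operatorname{av}\sum_i\sigma_i(\E_\sigma g_i-\E_{\sigma^i}g_i)\\
&\le\frac12\cdot\sqrt4\cdot\sqrt{8r^2\bar T/p}.
\end{align*}
Comparison with \eqref{eq:corrlow} gives $\bar T\ge p^2/(512r^2)$. A plant that
attains $\bar T$ satisfies both bounds in \eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scalar}}

Fix $t_0>0$ and calibrate by Lemma~\ref{lem:cal}. If $F=F_1=0$, the plant is
known, and we return a stabilizer if one exists. Otherwise
$\Theta=\Theta^\perp+\lambda F$ with $\lambda\in\R$ unknown. Restart the clock, and
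hold the plant at a point $v$ with $Fv\ne0$, with a tolerance that keeps $Fz$ away
from zero. The learner can compute
\[
\zeta(t)=\int_0^t\frac{(Fz)^\top(\dd y-\Theta^\perp z\,\dd t')}{|Fz|^2}
=\lambda t+w(t).
\]
Put $\widehat\Theta_t=\Theta^\perp+(\zeta(t)/t)F$. Then
$\|\widehat\Theta_t-\Theta\|_\Sigma=|w(t)|/t$. Let
\begin{equation}\label{eq:boundary}
g(t)=\Bigl[(t+t_0)\log\frac{t+t_0}{t_0\delta^2}\Bigr]^{1/2}.
\end{equation}
Stop at the first $t\in\{t_0,2t_0,\dots\}$ with
$\varrho(\widehat\Theta_t)>g(t)/t$. Return the gain of a certificate for
$\widehat\Theta_t$ whose level exceeds $g(t)/t$.

The process
\[
\sqrt{\frac{t_0}{t+t_0}}\,\exp\frac{w(t)^2}{2(t+t_0)}
\]
is a Gaussian mixture of exponential martingales and starts at one \cite{rs}. By
the maximal inequality, it stays below $1/\delta$ with probability at least
$1-\delta$. Equivalently, $|w(t)|<g(t)$ for all $t$. On this event,
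Lemma~\ref{lem:transfer} shows that any returned gain is stabilizing.

Fix $0<r<\varrho$ and $0<\kappa<1$. The function $g(t)/t$ decreases from $\infty$
to $0$. It equals $(1-\kappa)r$ at a time
\[
t_\delta=\frac{(2+o(1))\log(1/\delta)}{(1-\kappa)^2r^2},\qquad\delta\to0 .
\]
If the stopping rule fails at a grid time $t\ge t_\delta$, then
$\varrho(\widehat\Theta_t)\le(1-\kappa)r$. By Lemma~\ref{lem:transfer},
$|w(t)|\ge\kappa rt$, which has probability at most $2e^{-\kappa^2r^2t/2}$.
Including the calibration,
\[
\E\tau\le t_\delta+2t_0+2t_0\sum_{j\ge1}e^{-\kappa^2r^2jt_0/2}<\infty .
\]
Divide by $\log(1/\delta)$ and let $\delta\to0$. Then let $\kappa\downarrow0$ and
$r\uparrow\varrho$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:two}}

For a stabilizing gain $K$, let $P_K$ solve
$\LL_K^*(P_K)+Q+K^\top RK=0$, where $\LL_K^*$ is the adjoint of $\LL_K$. Then
$J(x_0,-Kx)=x_0^\top P_Kx_0$.

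Calibrate with $t_0=1$. In round $k\ge1$, obtain $\widehat\Theta_k$ from
Lemma~\ref{lem:search} with $T=2^k$. Let $\mathcal C_k$ be the closed
$\|\cdot\|_\Sigma$-ball in $\widehat\Theta_k+\V$ with center $\widehat\Theta_k$ and
radius $\beta_k$, where
\[
\beta_k^2=128p\bigl(2p+\log(2k^2/\delta)\bigr)2^{-k}.
\]
Stop and return $K=K^*(\widehat\Theta_k)$ if, for every drift in $\mathcal C_k$,
equation \eqref{eq:sare} has a stabilizing solution, $K$ is stabilizing, and
$P_K-P^*\le\epsilon I$. This condition is semialgebraic. By \eqref{eq:tail}, the
true drift belongs to every $\mathcal C_k$ with probability at least $1-\delta$. On
this event, any returned gain has the stated properties.

It remains to bound the time on this event. The derivative of the Riccati residual
with respect to $P$ at $P^*$ is $\LL_{K^*}^*$, which is invertible. By the implicit
function theorem, the stabilizing solution and its gain exist and are smooth for
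drifts $\Theta'$ near $\Theta$. For such a drift and for $K$ near $K^*(\Theta)$,
the gain $K$ is stabilizing, and $(\LL_K^*)^{-1}$ is uniformly bounded. Completion
of squares, with all quantities evaluated at $\Theta'$, gives
\[
\LL_K^*(P_K-P^*)=-(K-K^*)^\top G(P^*)(K-K^*).
\]
Every point of $\mathcal C_k$ is within $2\beta_k$ of $\Theta$. Hence there are
$c_2,c_3>0$, depending on the plant and weights, such that the procedure stops in
round $k$ if $\beta_k\le c_2$ and $c_3\beta_k^2\le\epsilon$. The first such $k$
satisfies
\[
2^k\le c_4\,\epsilon^{-1}\bigl[\log(1/\delta)+\log\log(4/\epsilon)\bigr],
\]
with $c_4$ depending on the same data. The total duration is at most $2^{k+1}$.
\hfill$\square$

\end{document}
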